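\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathsf{rms}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Multi-Edge Server-Assisted Dynamic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the general convergence theorem of Ganguly \emph{et al.} for cooperative edge-assisted dynamic federated learning ({\tt CE-FL}). The theorem covers non-convex losses, time-varying datasets, and proximal local training with unequal iteration counts and mini-batch sizes. The laborious part of such results is to control how far the local models move during a round. We do this with one triangle inequality for the root-mean-square norm, with no recursion, induction, or summation of bounds over the local iterations. The resulting bound has smaller constants and allows larger step sizes, and the original theorem follows from it by comparing coefficients. We also state the conditions that the original proof uses implicitly.
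\end{abstract}

\section{Introduction}
\noindent Data gathered at the network edge is spread unevenly over devices, and it keeps changing while a machine learning (ML) model is being trained. Ganguly \emph{et al.}~\cite{cefl} designed {\tt CE-FL} to carry out federated learning (FedL) in this environment. End devices and edge servers each run their own number of proximal stochastic gradient descent (SGD) iterations, and one server combines the results. The main convergence theorem~\cite[Theorem~1]{cefl} bounds the average squared gradient of the global loss in terms of the parameters of the participants. That theorem is the subject of this paper.

\subsection{Motivations and Challenges}
The proof in~\cite{cefl} fills several pages. Its length has three sources.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} The displacement of a local model depends on the local gradients, which in turn depend on the displacement. This circle has to be closed.
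\item\label{c2} Over $k$ plain SGD iterations, the mean gradient contributes order $k^2$ to the squared displacement, while the noise contributes only order $k$. The theorem keeps this distinction, so the two cannot be lumped together.
\item\label{c3} The proximal term gives the iterations unequal weights. Summing estimates over the iterations then produces double sums of these weights.
\end{enumerate}
We treat all three at once. Write each stochastic gradient as the local gradient at the \emph{start} of the round, plus sampling noise, plus an error due to displacement. The starting gradient and the noises are mutually orthogonal, so Pythagoras' theorem settles~\ref{c2}. The largest root-mean-square displacement error $M$ then obeys an inequality $M\le c+0.29M$ with $c$ explicit, which settles~\ref{c1}. Only the sum of the weights and the sum of their squares enter, which settles~\ref{c3}.

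\subsection{Related Work}
\textbf{Normalized and Dynamic FedL.} The local solver of {\tt CE-FL} comes from FedProx~\cite{fedprox}, the normalized aggregation from FedNova~\cite{fednova}, and the notion of model drift from~\cite{psl}. The proof in~\cite{cefl} follows that of~\cite{fednova}. It splits squared norms twice, applies Jensen's inequality, sums over the local iterations, estimates the double sums, and rearranges. We replace this part. Our descent step and telescoping sum are the standard ones, taken in condensed form from~\cite{fednova,cefl}.

\textbf{Shorter Estimates of Local Displacement.} Karimireddy \emph{et al.}~\cite{scaffold} and Reddi \emph{et al.}~\cite[Lemma~3]{reddi} derive a one-step recursion from Young's inequality, with a parameter tuned to the number $\gamma$ of local iterations. They then unroll it and bound an exponential factor. The shortest argument we know is that of Morishita~\cite[Lemma~D.10]{morishita}, which uses two splittings, Jensen's inequality, and an induction on a guessed bound. These lemmas have no proximal term. For step size $\eta$ and smoothness constant $L$, the last two require $\eta L\gamma\le1/8$ and $\eta L\gamma\le1/4$, respectively, so they also miss some step sizes allowed in~\cite{cefl}. Our replacement for the whole lemma is the single inequality~\eqref{eq:key}. It covers proximal iterations and all those step sizes, and its constant is $2$ where~\cite{morishita} has $16$.

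\textbf{Origin of the Tools.} Absorbing a maximum into the left-hand side is the familiar device of short-time Picard estimates for differential equations. In FedL, Tovmasyan \emph{et al.}~\cite[Lemma~7]{tovmasyan} use the triangle inequality in $L^2$ to propagate, stage by stage, a bound on the distance of the SCAFFOLD iterates from a minimizer. The variance formula for sampling without replacement is classical~\cite{cochran}, and its derivation in Appendix~\ref{app:var} is a textbook symmetry argument~\cite{pitman}. We claim none of these tools. Our contribution is to combine them with the decomposition above so that no iteration-by-iteration analysis remains.

\subsection{Outline and Summary of Contributions}
\begin{itemize}[leftmargin=4mm]
\item We prove a convergence bound for {\tt CE-FL} from first principles (Theorem~\ref{thm:main}). Its step-size condition is weaker than that of~\cite{cefl}.
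\item We deduce~\cite[Theorem~1]{cefl} with its original terms and constants (Corollary~\ref{cor:cefl}), for all parameters to which the original proof applies.
\item We identify the conditions that this proof uses without their being in the statement (Remarks~\ref{rem:cond} and~\ref{rem:reading}).
\end{itemize}
Sec.~\ref{sec:model} describes the algorithm, Sec.~\ref{sec:conv} states the results, and Sec.~\ref{sec:concl} concludes. The appendices contain the proofs. The network optimization solver of~\cite{cefl} is a separate matter and is not treated here.

\section{System Model and Machine Learning Task}\label{sec:model}
\noindent We recall the learning problem (Sec.~\ref{sub:loss}) and the training procedure (Sec.~\ref{sub:train}) of~\cite{cefl}. As in that analysis, the datasets and training parameters of all rounds are given, and the mini-batches are the only source of randomness.

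\subsection{Time-Varying Loss Functions}\label{sub:loss}
The devices and servers are called data processing units (DPUs) and are indexed by $i$ in a finite set. Rounds are indexed by $t\in[T]=\{0,\dots,T-1\}$. After offloading, DPU $i$ holds a dataset $\mathcal D_i^{(t)}$ of $D_i^{(t)}$ points in a Euclidean space. Given a differentiable loss $f(\x;\xi)$ of the model $\x\in\mathbb R^P$ on the point $\xi$, put
\[
p_i^{(t)}=\frac{D_i^{(t)}}{\sum_jD_j^{(t)}},\qquad
F_i^{(t)}(\x)=\frac1{D_i^{(t)}}\sum_{\xi\in\mathcal D_i^{(t)}}f(\x;\xi),\qquad
F^{(t)}=\sum_ip_i^{(t)}F_i^{(t)}.
\]
A DPU without data has weight zero and sits out the round. The sample variance of a dataset with mean $\bar\xi$ is $(\sigma_i^{(t)})^2=\sum_{\xi\in\mathcal D_i^{(t)}}\|\xi-\bar\xi\|^2/(D_i^{(t)}-1)$, taken to be zero for a single point.

\subsection{Distributed Model Training in {\tt CE-FL}}\label{sub:train}
Fix an initial model $\x^{(0)}$, a step size $\eta>0$, a scaling factor $\vartheta>0$, and a proximal parameter $\mu$ such that $q=1-\eta\mu\in[0,1]$. We use $0^0=1$. In round $t$, DPU $i$ starts from $\x_i^{(t,0)}=\x^{(t)}$ and performs $\gamma_i^{(t)}\ge1$ iterations
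\[
\x_i^{(t,k+1)}=\x_i^{(t,k)}-\eta\Big[\widetilde\nabla F_i^{(t)}(\x_i^{(t,k)})+\mu\big(\x_i^{(t,k)}-\x^{(t)}\big)\Big],\qquad 0\le k<\gamma_i^{(t)}.
\]
Here $\widetilde\nabla F_i^{(t)}$ averages $\nabla f$ over a uniformly random subset of $m_i^{(t)}D_i^{(t)}\ge1$ local points, drawn independently of all other mini-batches. Equivalently,
\begin{equation}\label{eq:local}
\x_i^{(t,k)}-\x^{(t)}=-\eta\sum_{j=0}^{k-1}q^{k-1-j}\,\widetilde\nabla F_i^{(t)}(\x_i^{(t,j)}).
\end{equation}
Let $\av_i^{(t)}$ be the vector with entries $a_{i,k}^{(t)}=q^{\gamma_i^{(t)}-1-k}$, $0\le k<\gamma_i^{(t)}$. The aggregator sets
\begin{equation}\label{eq:global}
\x^{(t+1)}=\x^{(t)}-\vartheta\eta\sum_{i,k}w_{i,k}^{(t)}\,\widetilde\nabla F_i^{(t)}(\x_i^{(t,k)}),\qquad
w_{i,k}^{(t)}=\frac{p_i^{(t)}a_{i,k}^{(t)}}{\|\av_i^{(t)}\|_1}.
\end{equation}
These weights are nonnegative and satisfy $\sum_kw_{i,k}^{(t)}=p_i^{(t)}$.

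\section{ML Convergence Analysis of {\tt CE-FL}}\label{sec:conv}
\noindent We work under the three assumptions of~\cite{cefl}, imposed for all $i$, $t$, and $\x,\mathbf y\in\mathbb R^P$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla F_i^{(t)}(\x)-\nabla F_i^{(t)}(\mathbf y)\|\le L\|\x-\mathbf y\|$.
\end{assumption}

\begin{assumption}[Local Data Variability]\label{as:data}
$\|\nabla f(\x;\xi)-\nabla f(\x;\xi')\|\le\Theta_i\|\xi-\xi'\|$ whenever $\xi,\xi'\in\mathcal D_i^{(t)}$.
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
$\sum_ip_i^{(t)}\|\nabla F_i^{(t)}(\x)\|^2\le\zeta_1\|\nabla F^{(t)}(\x)\|^2+\zeta_2$, where $\zeta_1\ge1$ and $\zeta_2\ge0$.
\end{assumption}

\begin{definition}[Model Drift~\cite{psl,cefl}]\label{def:drift}
Let $\tau^{(t)}$ be the time from aggregation $t$ to the next one. The drift of DPU $i$ is a real number $\Delta_i^{(t)}$ with $p_i^{(t+1)}F_i^{(t+1)}(\x)-p_i^{(t)}F_i^{(t)}(\x)\le\tau^{(t)}\Delta_i^{(t)}$ for all $\x$. We write $\delta^{(t)}=\sum_i\tau^{(t)}\Delta_i^{(t)}$, so that $F^{(t+1)}\le F^{(t)}+\delta^{(t)}$.
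\end{definition}

Let $F^\star$ be any number such that
\begin{equation}\label{eq:fstar}
F^\star\le F^{(T-1)}(\x)+\delta^{(T-1)}\quad\text{for all }\x.
\end{equation}
The choice $F^\star=\min_{t\in[T]}\min_\x F^{(t)}(\x)$ of~\cite{cefl} qualifies if $\delta^{(T-1)}\ge0$. It qualifies for drifts of either sign if the minimum includes $t=T$. Define
\begin{gather*}
\mathcal G=\frac1T\sum_{t\in[T]}\E\|\nabla F^{(t)}(\x^{(t)})\|^2,\qquad
\mathcal E=F^{(0)}(\x^{(0)})-F^\star+\sum_{t\in[T]}\delta^{(t)},\\
B_i^{(t)}=\sum_{j=0}^{\gamma_i^{(t)}-2}q^j,\qquad
C_i^{(t)}=\sum_{j=0}^{\gamma_i^{(t)}-2}q^{2j},\qquad
B=\max_{t,i}B_i^{(t)},\\
v_i^{(t)}=\frac{1-m_i^{(t)}}{m_i^{(t)}D_i^{(t)}}\Theta_i^2(\sigma_i^{(t)})^2,\qquad
V^{(t)}=\sum_i(p_i^{(t)})^2v_i^{(t)}\frac{\|\av_i^{(t)}\|_2^2}{\|\av_i^{(t)}\|_1^2},\qquad
W^{(t)}=\sum_ip_i^{(t)}C_i^{(t)}v_i^{(t)}.
\end{gather*}
Our main bound is the following (proved in Appendix~\ref{app:main}).

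\begin{theorem}[General Convergence Bound]\label{thm:main}
If $\vartheta\eta L\le1/2$ and $12\zeta_1\eta^2L^2B^2\le1$, then $\mathcal E\ge0$ and
\begin{equation}\label{eq:main}
\mathcal G\le\frac{12}5\Bigg[\frac{\mathcal E}{\vartheta\eta T}
+\frac{\vartheta\eta L}T\sum_{t\in[T]}V^{(t)}
+\eta^2L^2\zeta_2B^2
+\frac{\eta^2L^2}T\sum_{t\in[T]}W^{(t)}\Bigg].
\end{equation}
\end{theorem}

The first term accounts for the initial gap and the changing data, and the second for the noise in the aggregate. The last two measure the displacement of the local models caused by heterogeneity and by noise.

The theorem of~\cite{cefl} contains a symbol $a_{i,-1}^{(t)}$ that is not separately defined there. The formula for $a_{i,k}^{(t)}$ gives it the value $q^{\gamma_i^{(t)}}$. In~\cite{fednova} it denotes the last entry of $\av_i^{(t)}$, which is $1$. We obtain the theorem under both readings (proved in Appendix~\ref{app:cor}).

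\begin{corollary}[The Convergence Theorem of Ganguly \emph{et al.}]\label{cor:cefl}
Suppose that either (i) $a_{i,-1}^{(t)}=q^{\gamma_i^{(t)}}$, or (ii) $a_{i,-1}^{(t)}=1$ and $\eta\mu\le1/3$. Put
\[
K=\max_{t,i}\frac{(\gamma_i^{(t)})^2\big(\|\av_i^{(t)}\|_1-a_{i,-1}^{(t)}\big)}{\|\av_i^{(t)}\|_1},\qquad
s_i^{(t)}=\frac{(1-m_i^{(t)})(D_i^{(t)}-1)\Theta_i^2(\sigma_i^{(t)})^2}{m_i^{(t)}(D_i^{(t)})^2}.
\]
If $\vartheta\eta L\le1/2$ and $4\eta^2L^2K\le1/(2\zeta_1^2+1)$, then
\begin{align}
\mathcal G\le{}&\frac{4\big(F^{(0)}(\x^{(0)})-F^\star\big)}{\vartheta\eta T}
+\frac4{\vartheta\eta T}\sum_{t,i}\tau^{(t)}\Delta_i^{(t)}
+\frac{16\eta L\vartheta}T\sum_{t,i}(p_i^{(t)})^2s_i^{(t)}\frac{\|\av_i^{(t)}\|_2^2}{\|\av_i^{(t)}\|_1^2}\nonumber\\
&+12\eta^2L^2\zeta_2K
+\frac{12\eta^2L^2}T\sum_{t,i}\frac{p_i^{(t)}s_i^{(t)}\gamma_i^{(t)}}{\|\av_i^{(t)}\|_1}\Big(\|\av_i^{(t)}\|_2^2-\big(a_{i,-1}^{(t)}\big)^2\Big).\label{eq:cefl}
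\end{align}
\end{corollary}

Theorem~\ref{thm:main} improves on Corollary~\ref{cor:cefl} in more than the constants. Its step size may be of order $\zeta_1^{-1/2}$ rather than $\zeta_1^{-1}$. Also, for fixed $0<q<1$ the quantity $K$ grows quadratically with the iteration counts, whereas $\eta B\le1/\mu$. Thus Theorem~\ref{thm:main} permits any number of local iterations once $\mu\ge\sqrt{12\zeta_1}\,L$.

The next two remarks show that Corollary~\ref{cor:cefl} assumes nothing beyond what the proof in~\cite{cefl} uses. They play no role in our proofs. Their examples have one DPU with one fixed data point, loss $x^2/2$ on $\mathbb R$, and $x^{(0)}=1$, so that $L=\zeta_1=1$ and $\zeta_2=F^\star=0$.

\begin{remark}[Implicit conditions]\label{rem:cond}
The proof in~\cite[Appendix~C]{cefl} uses $0\le q\le1$, and it assumes $\vartheta\eta L\le1/2$ midway. Some restriction on $\vartheta$ is necessary: for $\gamma=1$, $\mu=0$ and $\vartheta\eta=2$ we have $K=0$ and $x^{(t)}=(-1)^t$, so~\eqref{eq:cefl} would read $1\le1/T$. The last step of that proof also needs~\eqref{eq:fstar}. Without it, lowering $F^{(T)}$ by a large constant would make the bound negative and leave $\mathcal G$ unchanged.

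Inequality~\eqref{eq:cefl} is the form stated and proved in~\cite[Appendix~C]{cefl}. The main text of~\cite{cefl} drops the factor $(D_i^{(t)}-1)/D_i^{(t)}$ from the third term, which only weakens it, and prints $\Theta_i$ for $\Theta_i^2$. The square is needed, since a change of units for the data preserves the iterates and $\Theta_i^2\sigma_i^2$ but can make $\Theta_i\sigma_i^2$ arbitrarily small.
\end{remark}

\begin{remark}[The range of $\eta\mu$ in reading (ii)]\label{rem:reading}
With indices suppressed, the proof in~\cite{cefl} uses
\[
\sum_{j=0}^{\gamma-2}(\gamma-1-j)q^{2j}\le\gamma\big(\|\av\|_2^2-a_{-1}^2\big).
\]
For $a_{-1}=1$ the right side is $\gamma q^2C$, and by Chebyshev's sum inequality the left side is at least $\gamma C/2$. If some $\gamma\ge2$, that proof therefore needs $q^2\ge1/2$, which implies $\eta\mu<1/3$. If every $\gamma=1$, then $\mu$ has no effect and may be set to zero. The restriction cannot be dropped altogether: for $\gamma=2$, $\eta=\mu=1$ and $\vartheta=1/2$, reading (ii) gives $K=0$, the global model never moves, and~\eqref{eq:cefl} would read $1\le4/T$.
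\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}
\noindent We derived the convergence theorem of {\tt CE-FL} from one self-bounding inequality and the usual descent step. Measuring the displacement error before squaring removes the longest part of the earlier proofs and sharpens the result. The argument relies on the orthogonality of the sampling noises. It would be interesting to find an equally short treatment of random reshuffling, where the mini-batches within a round are dependent.

\appendices

\section{Variance of a Mini-Batch Gradient}\label{app:var}
\begin{proposition}\label{prop:var}
For fixed $\x$, the vector $\widetilde\nabla F_i^{(t)}(\x)-\nabla F_i^{(t)}(\x)$ has mean zero and mean squared norm at most $v_i^{(t)}$.
\end{proposition}
\begin{proof}
Drop $i$ and $t$, and let $D\ge2$, since the vector vanishes when $D=1$. List the vectors $\nabla f(\x;\xi)-\nabla F_i^{(t)}(\x)$ in uniformly random order as $\mathbf z_1,\dots,\mathbf z_D$. They sum to zero, so each has mean zero. With $S=\E\|\mathbf z_1\|^2$ and $c=\E\langle\mathbf z_1,\mathbf z_2\rangle$, symmetry gives
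\[
\E\|\mathbf z_1+\dots+\mathbf z_r\|^2=rS+r(r-1)c.
\]
Taking $r=D$ yields $c=-S/(D-1)$. Taking $r=mD$ and dividing by $r^2$ shows that the mean squared norm in question is $(1-m)S/(m(D-1))$. Finally, for independent uniform data points $\xi,\xi'$, Assumption~\ref{as:data} gives
\[
S=\tfrac12\E\|\nabla f(\x;\xi)-\nabla f(\x;\xi')\|^2\le\tfrac12\Theta^2\,\E\|\xi-\xi'\|^2=\frac{D-1}D\,\Theta^2\sigma^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent Write $\rms{Z}=(\E\|Z\|^2)^{1/2}$. All such norms are finite, because there are only finitely many possible mini-batches. Fix a round and drop the index $t$. Put $\g_i=\nabla F_i(\x)$ and $\g=\nabla F(\x)=\sum_ip_i\g_i$, and decompose
\[
\widetilde\nabla F_i(\x_i^{(k)})=\g_i+\n_{i,k}+\e_{i,k},\qquad
\e_{i,k}=\nabla F_i(\x_i^{(k)})-\nabla F_i(\x).
\]
Reveal the mini-batches one at a time, in order of round, iteration and DPU. By Proposition~\ref{prop:var}, the noise $\n_{i,k}$ has mean zero given the earlier mini-batches, and $\rms{\n_{i,k}}^2\le v_i$. Hence, for the inner product $\E\langle\cdot,\cdot\rangle$, the noises are orthogonal to one another and to every $\g_j$.

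\medskip
\textbf{Local training.} Let $M_i=\max_{0\le k<\gamma_i}\rms{\e_{i,k}}$, and let $k$ attain the maximum. The coefficients in~\eqref{eq:local} have sum at most $B$ and sum of squares at most $C_i$. Assumption~\ref{as:smooth}, the triangle inequality and Pythagoras' theorem give
\begin{equation}\label{eq:key}
M_i\le\eta L\rms{\sum_{j<k}q^{k-1-j}\big(\g_i+\n_{i,j}+\e_{i,j}\big)}
\le\eta L\sqrt{B^2\rms{\g_i}^2+C_iv_i}+\eta LB\,M_i .
\end{equation}
Since $\eta LB\le1/\sqrt{12}<0.29$ and $0.71^2>1/2$, we get $M_i^2\le2\eta^2L^2\big(B^2\rms{\g_i}^2+C_iv_i\big)$.

\medskip
\textbf{Aggregation.} With $h=\vartheta\eta$, the update~\eqref{eq:global} reads $\x^+=\x-h(\g+\e+\n)$, where $\e=\sum_{i,k}w_{i,k}\e_{i,k}$ and $\n=\sum_{i,k}w_{i,k}\n_{i,k}$. Orthogonality gives $\E\langle\g,\n\rangle=0$ and $\rms{\n}^2\le\sum_{i,k}w_{i,k}^2v_i=V$. Convexity of the squared norm, Assumption~\ref{as:dis} and $12\zeta_1\eta^2L^2B^2\le1$ give
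\begin{equation}\label{eq:bias}
\rms{\e}^2\le\sum_ip_iM_i^2\le\tfrac16\rms{\g}^2+2\eta^2L^2\big(\zeta_2B^2+W\big).
\end{equation}
Now use, in turn, the $L$-smoothness of $F$, the inequality $\|\mathbf u+\n\|^2\le2\|\mathbf u\|^2+2\|\n\|^2$ together with $hL\le1/2$, and~\eqref{eq:bias}:
\begin{align}
\E\big[F(\x^+)-F(\x)\big]
&\le-h\,\E\langle\g,\g+\e\rangle+\tfrac{Lh^2}2\rms{\g+\e+\n}^2\nonumber\\
&\le-h\,\E\langle\g,\g+\e\rangle+\tfrac h2\rms{\g+\e}^2+Lh^2V
=\tfrac h2\big(\rms{\e}^2-\rms{\g}^2\big)+Lh^2V\nonumber\\
&\le-\tfrac{5h}{12}\rms{\g}^2+h\eta^2L^2\big(\zeta_2B^2+W\big)+Lh^2V.\label{eq:descent}
\end{align}

\textbf{Summation over rounds.} Definition~\ref{def:drift} and~\eqref{eq:fstar} give
\[
\sum_{t\in[T]}\big[F^{(t)}(\x^{(t)})-F^{(t)}(\x^{(t+1)})\big]
\le F^{(0)}(\x^{(0)})-F^{(T-1)}(\x^{(T)})+\sum_{t=0}^{T-2}\delta^{(t)}\le\mathcal E.
\]
This holds for every sequence starting at $\x^{(0)}$, and the constant sequence shows that $\mathcal E\ge0$. Summing~\eqref{eq:descent} over $t$ and dividing by $5hT/12$ proves~\eqref{eq:main}.\hfill$\square$

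\section{Proof of Corollary~\ref{cor:cefl}}\label{app:cor}
\noindent Drop $t$. Under either reading,
\begin{equation}\label{eq:coef}
B_i^2\le\gamma_i\big(\|\av_i\|_1-a_{i,-1}\big),\qquad
C_i\le\tfrac94\big(\|\av_i\|_2^2-a_{i,-1}^2\big).
\end{equation}
In case (i), this follows from $B_i\le\gamma_i$, $a_{i,-1}\le q^{\gamma_i-1}$, and the identities $\|\av_i\|_1=B_i+q^{\gamma_i-1}$ and $\|\av_i\|_2^2=C_i+q^{2(\gamma_i-1)}$. In case (ii) we have $q\ge2/3$, and it follows from $B_i\le1+(\gamma_i-2)q\le\gamma_iq$ and the identities $\|\av_i\|_1-1=qB_i$ and $\|\av_i\|_2^2-1=q^2C_i$.

Both inequalities in~\eqref{eq:coef} remain true when their right sides are multiplied by $\gamma_i/\|\av_i\|_1\ge1$. In particular $B^2\le K$. Since $2\zeta_1^2+1\ge3\zeta_1$ for $\zeta_1\ge1$, the hypothesis yields $12\zeta_1\eta^2L^2B^2\le1$, so Theorem~\ref{thm:main} applies. Moreover $v_i\le2s_i$, because $D_i/(D_i-1)\le2$ for $D_i\ge2$ and both sides vanish for $D_i=1$.

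Substituting these estimates into~\eqref{eq:main} gives~\eqref{eq:cefl} with its constants $4,4,16,12,12$ replaced by
\[
\tfrac{12}5,\quad\tfrac{12}5,\quad\tfrac{24}5,\quad\tfrac{12}5,\quad\tfrac{54}5 .
\]
The first two terms together are a positive multiple of $\mathcal E\ge0$, and the other three are nonnegative. Enlarging the constants therefore gives~\eqref{eq:cefl}.\hfill$\square$

\end{document}
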